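\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.9cm]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand*{\cR}{\mathcal{R}}
\newcommand*{\cT}{\mathcal{T}}
\newcommand*{\id}{\mathrm{id}}
\newcommand*{\tr}{\mathrm{tr}}
\newcommand*{\di}{\,\mathrm{d}}
\newcommand*{\ci}{\mathrm{i}}
\newcommand*{\MD}{D_{\mathbb{M}}}
\newcommand*{\ket}[1]{| #1 \rangle}
\newcommand*{\bra}[1]{\langle #1 |}
\newcommand*{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand*{\norm}[1]{\lVert #1 \rVert}

\begin{document}

\title{Universal recovery for approximate Markov chains\\ by completing a square}
\author{Claude}
\date{Autonomous unpublished manuscript}
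\maketitle

\begin{abstract}
When part of a quantum state is lost, the conditional mutual information controls how well it can be restored. Sutter, Fawzi, and Renner proved that, on separable Hilbert spaces, $I(A\!:\!C|B)_\rho \geq -2\log F(\rho_{ABC},\cR_{B\to BC}(\rho_{AB}))$ for a recovery map that is determined by $\rho_{BC}$ alone. We give an elementary proof of this theorem. For positive definite states in finite dimensions, it consists of completing one square, integrating over a real parameter, and using that the relative entropy is non-negative. It involves no complex or harmonic analysis, no tensor powers, and no minimax argument. A short approximation argument, based on standard properties of entropies, then covers all states on separable spaces.
\end{abstract}

\section{Introduction}

Suppose that the system $C$ of a tripartite state $\rho_{ABC}$ has been lost, and that we may act only on $B$ to restore it. If some channel (i.e., trace-preserving completely positive map) $\cR_{B\to BC}$ achieves $\cR_{B\to BC}(\rho_{AB})=\rho_{ABC}$, the state is called a \emph{quantum Markov chain}. This happens precisely when the \emph{conditional mutual information}
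\begin{align} \label{eq_cmi}
I(A:C|B)_\rho := H(AB)_\rho+H(BC)_\rho-H(B)_\rho-H(ABC)_\rho \ ,
\end{align}
which is never negative~\cite{LR73}, vanishes~\cite{Pet86}. Here $H$ is the von Neumann entropy. Fawzi and Renner~\cite{FR15} made this statement robust by showing that every state admits a channel with
\begin{align} \label{eq_FR}
I(A:C|B)_\rho \geq -2\log F\bigl(\rho_{ABC},\cR_{B\to BC}(\rho_{AB})\bigr) \ ,
\end{align}
where $F(\rho,\sigma):=\norm{\sqrt{\rho}\sqrt{\sigma}}_1$ is the fidelity.\footnote{All logarithms are natural. Inequality~\eqref{eq_FR} does not depend on the base.} Sutter, Fawzi, and Renner~\cite{SFR16} then proved that the channel can be taken to be \emph{universal}: one channel serves all states with a given marginal $\rho_{BC}$.

The earlier proofs fall into two groups. Those in the first group study many copies of the state, by means of de Finetti reductions~\cite{FR15}, state redistribution~\cite{BHOS15}, or pinching~\cite{STH16}. The proof in~\cite{SFR16} takes the result of~\cite{BHOS15} as its input. It obtains universality by an induction over sets of states, followed by several approximation steps.

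Those in the second group study an analytic function on a strip. Following Wilde~\cite{Wil15}, Junge, Renner, Sutter, Wilde, and Winter~\cite{JRSWW18} found an explicit universal map from Hirschman's interpolation theorem for Schatten norms. Sutter, Berta, and Tomamichel~\cite{SBT17} arrived at the same map through a multivariate Golden--Thompson inequality. Complex interpolation also underlies the R\'enyi refinement of~\eqref{eq_FR} in~\cite{GBT26}. The simplest earlier proof that we know is due to Yang~\cite{Yan26} and treats positive definite states in finite dimensions. It applies the Poisson formula for the strip to a scalar function, differentiates that formula at the boundary, and invokes a variational formula for the measured relative entropy, which in turn bounds the fidelity term.

In this work we prove the theorem of~\cite{SFR16} without either set of tools. For positive definite states in finite dimensions, we take as Kraus operators the solutions $K_s$ of the linear equations
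\begin{align} \label{eq_sylvester}
s\,\rho_{BC}K_s+K_s\,(\rho_B\otimes\id_C)=\rho_{BC} \ , \qquad s\geq 0 \ .
\end{align}
We insert $\sqrt{\rho_{ABC}}\,K_s$ into a quadratic inequality and integrate over $s$, which gives~\eqref{eq_FR}. Universality needs no separate argument, because $A$ does not occur in~\eqref{eq_sylvester}.

The ingredients have a history. Writing entropies as integrals of quadratic optimization problems goes back to Pusz and Woronowicz~\cite{PW78} and Kosaki~\cite{Kos86}; see also~\cite{LR99}. Carlen and Vershynina~\cite{CV20} used resolvents to derive recovery bounds, with constants that depend on the spectra of the states. The channel defined by~\eqref{eq_sylvester} turns out to be the one of~\cite{JRSWW18}. Lemm~\cite{Lem18} wrote it in an equivalent resolvent form, but took the recovery bound from~\cite{SBT17}. What is new here, to our knowledge, is the direct derivation of the bound from~\eqref{eq_sylvester}.

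\section{Main result} \label{sec_main}

On separable Hilbert spaces the terms in~\eqref{eq_cmi} can be infinite. As usual, $I(A:C|B)$ then denotes Shirokov's extension~\cite[Theorem~2]{Shi16}, which is defined for every state, takes values in $[0,\infty]$, and agrees with~\eqref{eq_cmi} when the four entropies are finite.

\begin{theorem}[Sutter, Fawzi, and Renner~\cite{SFR16}] \label{thm_main}
Let $B$ and $C$ be separable Hilbert spaces and let $\rho_{BC}$ be a density operator on $B\otimes C$. There is a channel $\cR_{B\to BC}$ such that
\begin{align} \label{eq_main}
I(A:C|B)_\rho \geq -2\log F\bigl(\rho_{ABC},\cR_{B\to BC}(\rho_{AB})\bigr)
\end{align}
holds for every separable Hilbert space $A$ and every extension $\rho_{ABC}$ of $\rho_{BC}$.
\end{theorem}

\begin{remark} \label{rmk_measured}
The channel that we construct also satisfies
\begin{align} \label{eq_measured}
I(A:C|B)_\rho \geq \MD\bigl(\rho_{ABC}\,\|\,\cR_{B\to BC}(\rho_{AB})\bigr)
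\end{align}
under the same assumptions. The \emph{measured relative entropy} $\MD$ is the supremum, over all POVMs with finitely many outcomes, of the relative entropy of the two outcome distributions. This refinement is stated in~\cite{SFR16} for finite-dimensional $B$ and $C$.
\end{remark}

Section~\ref{sec_finite} proves~\eqref{eq_main} for positive definite states in finite dimensions. Section~\ref{sec_infinite} removes both restrictions at once and so completes the proof of Theorem~\ref{thm_main}. Remark~\ref{rmk_measured}, which is not needed for the theorem, is proved in Section~\ref{sec_measured}.

\section{Proof for finite dimensions} \label{sec_finite}

In this section $A$, $B$, and $C$ are finite-dimensional and $\rho_{BC}$ is positive definite. We suppress tensor factors $\id$. A trace is over $B\otimes C$ if all operators in it act on $B\otimes C$, and over $A\otimes B\otimes C$ otherwise. Given the spectral decompositions $\rho_{BC}=\sum_i p_iP_i$ and $\rho_B=\sum_j q_jQ_j$, define
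\begin{align} \label{eq_map}
K_s:=\sum_{i,j}\frac{P_iQ_j}{s+q_j/p_i}
\qquad\text{and}\qquad
\cR(X_B):=\int_0^\infty K_s\,(X_B\otimes\id_C)\,K_s^\dagger \di s \ .
\end{align}
The operator $K_s$ solves~\eqref{eq_sylvester}, whose left-hand side becomes $\sum_{i,j}p_iP_iQ_j=\rho_{BC}$. The integral converges because $K_s$ is continuous on $[0,\infty)$ and of order $1/s$ for large $s$.

\begin{proposition} \label{prop_finite}
Let $A$, $B$, and $C$ be finite-dimensional and let $\rho_{BC}$ be a positive definite density operator. The map $\cR$ in~\eqref{eq_map} is a channel, it sends $\rho_B$ to $\rho_{BC}$, and it satisfies~\eqref{eq_main} for every positive definite extension $\rho_{ABC}$.
\end{proposition}

\subsection*{Step 1: The map is a channel}

Complete positivity is clear from~\eqref{eq_map}. Write $K_s=\sum_i p_iP_i(sp_i+\rho_B)^{-1}$. Using the orthogonality of the $P_i$ and substituting $u=sp_i$ in the $i$-th term, we get
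\begin{align}
\tr_C\int_0^\infty K_s^\dagger K_s\di s
=\tr_C\int_0^\infty (u+\rho_B)^{-1}\rho_{BC}\,(u+\rho_B)^{-1}\di u
=\int_0^\infty \rho_B(u+\rho_B)^{-2}\di u=\id_B \ ,
\end{align}
so $\cR$ preserves the trace. Likewise, write $K_s=\sum_j(s+q_j\rho_{BC}^{-1})^{-1}Q_j$ and substitute $s=q_ju$ in the $j$-th term. This gives
\begin{align}
\cR(\rho_B)=\sum_j\int_0^\infty (u+\rho_{BC}^{-1})^{-1}Q_j\,(u+\rho_{BC}^{-1})^{-1}\di u
=\int_0^\infty (u+\rho_{BC}^{-1})^{-2}\di u=\rho_{BC} \ .
\end{align}

\subsection*{Step 2: Completing the square}

Let $\rho=\rho_{ABC}$ be a positive definite extension and let $W$ be a positive definite operator on $A\otimes B\otimes C$, to be chosen below. Take orthonormal eigenbases $W=\sum_k w_k\proj{\phi_k}$ and $\rho_{AB}\otimes\id_C=\sum_l t_l\proj{\psi_l}$, and set
\begin{align}
r_{kl}:=\bra{\phi_k}\sqrt{\rho}\,\ket{\psi_l}
\qquad\text{and}\qquad
y_{kl}:=\bra{\phi_k}\sqrt{\rho}\,K_s\ket{\psi_l} \ .
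\end{align}
For complex $r,y$ and $c>0$, expanding $|r-cy|^2\geq0$ gives $|r|^2/c\geq 2\,\mathrm{Re}(\bar r y)-c|y|^2$. We apply this to $r_{kl}$, $y_{kl}$, and $c=s+w_kt_l$, and sum over $k$ and $l$:
\begin{align} \label{eq_square}
g(s):=\sum_{k,l}\frac{|r_{kl}|^2}{s+w_kt_l}
\geq 2\,\mathrm{Re}\,\tr(\rho K_s)-s\,\tr(K_s^\dagger\rho K_s)
-\tr\bigl(W\sqrt{\rho}\,K_s\rho_{AB}K_s^\dagger\sqrt{\rho}\bigr) \ .
\end{align}
Since $K_s$ does not act on $A$, we may replace $\rho$ by $\rho_{BC}$ in the first two traces. The first one is the real number
\begin{align} \label{eq_h}
h(s):=\tr(\rho_{BC}K_s)=\sum_{i,j}\frac{p_i\,\tr(P_iQ_j)}{s+q_j/p_i} \ .
\end{align}
For the second, multiply~\eqref{eq_sylvester} by $K_s^\dagger$ and take the trace to get $s\,\tr(K_s^\dagger\rho_{BC}K_s)=h(s)-\tr(K_s\rho_BK_s^\dagger)$. Hence~\eqref{eq_square} reads
\begin{align} \label{eq_pointwise}
g(s)-h(s)\geq \tr(K_s\rho_BK_s^\dagger)-\tr\bigl(W\sqrt{\rho}\,K_s\rho_{AB}K_s^\dagger\sqrt{\rho}\bigr) \ .
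\end{align}

\subsection*{Step 3: Integration and choice of $W$}

The numerators in $g$ and the numerators in $h$ are both probability distributions. The former has the marginals $\sum_l|r_{kl}|^2=\bra{\phi_k}\rho\ket{\phi_k}$ and $\sum_k|r_{kl}|^2=\bra{\psi_l}\rho\ket{\psi_l}$. From
\begin{align} \label{eq_log}
\int_0^\infty\Bigl(\frac{1}{s+x}-\frac{1}{s+1}\Bigr)\di s=-\log x \qquad (x>0)
\end{align}
we therefore obtain
\begin{align}
\int_0^\infty\bigl(g(s)-h(s)\bigr)\di s
&=-\sum_{k,l}|r_{kl}|^2\log(w_kt_l)+\sum_{i,j}p_i\,\tr(P_iQ_j)\log\frac{q_j}{p_i} \nonumber\\
&=-\tr(\rho\log W)+H(AB)_\rho-H(B)_\rho+H(BC)_\rho \ .
\end{align}
With $\sigma:=\cR(\rho_{AB})$, integrating~\eqref{eq_pointwise} thus gives
\begin{align} \label{eq_W}
I(A:C|B)_\rho-\tr(\rho\log\rho)-\tr(\rho\log W)\geq 1-\tr\bigl(W\sqrt{\rho}\,\sigma\sqrt{\rho}\bigr) \ .
\end{align}

The state $\sigma$ is positive definite, because $\rho_{AB}\geq\varepsilon\,\id_A\otimes\rho_B$ for some $\varepsilon>0$ and hence $\sigma\geq\varepsilon\,\id_A\otimes\rho_{BC}$ by Step~1. Put
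\begin{align} \label{eq_choice}
M:=(\sqrt{\rho}\,\sigma\sqrt{\rho})^{1/2} \ , \qquad F:=\tr M=F(\rho,\sigma) \ , \qquad W:=(FM)^{-1} \ .
\end{align}
Then $\tr(WM^2)=1$, so the right-hand side of~\eqref{eq_W} vanishes. Moreover, $-\log W=2\log F+\log(M/F)$. Thus~\eqref{eq_W} becomes
\begin{align} \label{eq_final}
I(A:C|B)_\rho+2\log F\geq \tr\bigl(\rho\,(\log\rho-\log(M/F))\bigr)=D(\rho\,\|\,M/F)\geq0 \ .
\end{align}
The last step is Klein's inequality, i.e., the non-negativity of the relative entropy $D$ of two density operators. This proves Proposition~\ref{prop_finite}. \qed

\section{Extension to infinite dimensions} \label{sec_infinite}

Now $A$, $B$, and $C$ are separable, of finite or infinite dimension, and the states are arbitrary. Convergence of states refers to the trace norm. We use the following standard facts.
\begin{enumerate}
\item[(a)] The relative entropy does not increase under channels~\cite{Lin75} and is jointly lower semicontinuous~\cite[Theorem~11.6]{Hol12}. The fidelity is jointly continuous (see, e.g., \cite[Lemma~B.9]{FR15}).
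\item[(b)] The quantity $I(A:C|B)$ does not increase under channels on $A$. If $A$ is finite-dimensional, it equals $I(A:BC)-I(A:B)$, where $I(A:E)_\rho:=D(\rho_{AE}\|\rho_A\otimes\rho_E)\leq2\log\dim A$; see~\cite[Theorem~2 and Eq.~(19)]{Shi16}.
\item[(c)] Let $\cT^n$ be channels such that $\cT^n(\tau)$ converges for one density operator $\tau$ with trivial kernel. Then a subsequence converges to a channel, pointwise on trace-class operators. This criterion is due to Shirokov and Holevo~\cite{SH08}; its short proof is recalled in Appendix~\ref{app_compact}.
\end{enumerate}
The argument follows a familiar pattern. Shirokov~\cite{Shi23} used~(c) to extend the non-universal bound~\eqref{eq_FR} to infinite dimensions, and~(a) is used in a similar way in~\cite[Lemma~3.5]{JRSWW18}.

\subsection*{Step 1: Construction of the recovery map}

We may assume that $\rho_B$ has trivial kernel. Indeed, let $\Pi$ project onto the support of $\rho_B$ and write $\Pi^\perp:=\id-\Pi$. Every extension of $\rho_{BC}$ is supported on $A\otimes\Pi B\otimes C$, and a channel $\cR$ with input space $\Pi B$ extends to $B$ as $X\mapsto\cR(\Pi X\Pi)+\tr(\Pi^\perp X)\rho_{BC}$.

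For $E\in\{A,B,C\}$, choose non-zero finite-rank projectors $\Pi_n$ that increase to $\id_E$. Let $E_n$ be the range of $\Pi_n$ and $\pi_n$ the maximally mixed state on $E_n$. Define a channel from $E$ to $E_n$ by
\begin{align} \label{eq_truncation}
\Lambda_E^n(X):=\Bigl(1-\frac1n\Bigr)\bigl(\Pi_nX\Pi_n+\tr(\Pi_n^\perp X)\,\pi_n\bigr)+\frac1n\,\tr(X)\,\pi_n \ .
\end{align}
For any joint state $\omega$ of $E$ and another system we have $\Pi_n\omega\Pi_n\to\omega$ (see~\eqref{eq_gentle}), while the other two terms are positive with trace tending to zero. Hence $\Lambda_E^n(\omega)\to\omega$. By the triangle inequality and the contractivity of channels, the same is true if several subsystems are truncated.

The last term in~\eqref{eq_truncation} makes $\rho_{BC}^n:=(\Lambda_B^n\otimes\Lambda_C^n)(\rho_{BC})$ positive definite on $B_n\otimes C_n$. Let $\cR^n$ be the channel~\eqref{eq_map} of this state, and let $\cT^n:=\cR^n\circ\Lambda_B^n$, viewed as a channel from $B$ to $B\otimes C$. By Proposition~\ref{prop_finite},
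\begin{align}
\cT^n(\rho_B)=\cR^n(\rho_B^n)=\rho_{BC}^n\to\rho_{BC} \ .
\end{align}
By~(c), a subsequence of $\{\cT^n\}$ converges pointwise to a channel $\cR$, and from now on $n$ runs along this subsequence. Neither $A$ nor an extension of $\rho_{BC}$ has entered the construction of $\cR$.

\subsection*{Step 2: Passing to the limit}

Let $\rho=\rho_{ABC}$ be any extension, and set $\rho^m:=\Lambda_A^m(\rho)$ and $\rho^{m,n}:=(\Lambda_B^n\otimes\Lambda_C^n)(\rho^m)$. The state $\rho^{m,n}$ is a positive definite extension of $\rho_{BC}^n$ to $A_m\otimes B_n\otimes C_n$, and its marginal on $A_m\otimes B_n$ is $\Lambda_B^n(\rho^m_{AB})$. Proposition~\ref{prop_finite} gives
\begin{align} \label{eq_mn}
F\bigl(\rho^{m,n},\cT^n(\rho^m_{AB})\bigr)\geq\exp\Bigl(-\frac12I(A:C|B)_{\rho^{m,n}}\Bigr) \ .
\end{align}
Fix $m$ and let $n\to\infty$. Then $\rho^{m,n}\to\rho^m$. Also $\cT^n(\rho^m_{AB})\to\cR(\rho^m_{AB})$, since $\rho^m_{AB}$ is a finite matrix of trace-class operators on $B$. By~(a), we have $I(A:BC)_{\rho^{m,n}}\leq I(A:BC)_{\rho^m}$ and $\liminf_nI(A:B)_{\rho^{m,n}}\geq I(A:B)_{\rho^m}$. Together with~(b), this yields
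\begin{align} \label{eq_limsup}
\limsup_{n\to\infty}I(A:C|B)_{\rho^{m,n}}\leq I(A:C|B)_{\rho^m}\leq I(A:C|B)_\rho \ .
\end{align}
So~\eqref{eq_mn} implies $F(\rho^m,\cR(\rho^m_{AB}))\geq\exp(-\frac12I(A:C|B)_\rho)$. As $m\to\infty$, we have $\rho^m\to\rho$ and hence $\cR(\rho^m_{AB})\to\cR(\rho_{AB})$. This gives~\eqref{eq_main} and proves Theorem~\ref{thm_main}. \qed

\section{Proof of Remark~\ref{rmk_measured}} \label{sec_measured}

It is enough to prove~\eqref{eq_measured} in the setting of Proposition~\ref{prop_finite}. Indeed, $\MD$ is a supremum of jointly lower semicontinuous functions and so is jointly lower semicontinuous. By~\eqref{eq_limsup}, the bound then survives both limits in Section~\ref{sec_infinite}.

Let $\rho$ and $\sigma=\cR(\rho_{AB})$ be as in Section~\ref{sec_finite}. For positive definite states in finite dimensions, $\MD(\rho\|\sigma)$ is the supremum of $\tr(\rho\log\omega)+1-\tr(\sigma\omega)$ over positive definite $\omega$~\cite[Lemma~1 and Theorem~2]{BFT17}. We fix $\omega$ and show that this expression is at most $I(A:C|B)_\rho$.

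As in~\cite{SBT17,Yan26}, we work with the four operators $\omega$, $\rho_{BC}$, $\rho_B^{-1}$, and $\rho_{AB}$ on $A\otimes B\otimes C$. Let $\lambda=(\lambda_1,\dots,\lambda_4)$ consist of one eigenvalue of each, and let $E_\lambda$ be the product of the four corresponding spectral projectors, in this order. Note that $\sum_\lambda E_\lambda=\id$. Define
\begin{align}
x_\lambda:=\frac{1}{\lambda_1\lambda_2\lambda_3\lambda_4} \ ,\qquad
L_s:=\sum_\lambda\frac{E_\lambda}{s+x_\lambda} \ ,\qquad
Z_s:=(s+\rho^{-1})^{-1} \ .
\end{align}
Expanding $\tr\bigl((L_s-Z_s)(\id+s\rho)(L_s-Z_s)^\dagger\bigr)\geq0$ with the help of $Z_s(\id+s\rho)=\rho$ gives
\begin{align} \label{eq_square2}
\tr(L_s^\dagger L_s)\geq\tr\bigl(\rho\,(L_s-Z_s)\bigr)+\tr\bigl(\rho\,L_s^\dagger(\id-sL_s)\bigr) \ .
\end{align}
We integrate the three terms in turn.

For the first, let $\omega=\sum_ww\,\Omega_w$ and $\rho_{AB}=\sum_tt\,\Theta_t$ be spectral decompositions. The blocks $\Omega_wL_s\Theta_t=wt\,\Omega_wK_{swt}\Theta_t$ are orthogonal in the Hilbert--Schmidt inner product. Substituting $u=swt$ in each block, we find
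\begin{align}
\int_0^\infty\tr(L_s^\dagger L_s)\di s=\sum_{w,t}wt\int_0^\infty\tr(\Omega_wK_u\Theta_tK_u^\dagger)\di u=\tr(\sigma\omega) \ .
\end{align}
For the second,~\eqref{eq_log} gives
\begin{align}
\int_0^\infty(L_s-Z_s)\di s=-\sum_\lambda E_\lambda\log x_\lambda-\log\rho
=\log\omega+\log\rho_{BC}-\log\rho_B+\log\rho_{AB}-\log\rho \ ,
\end{align}
whose expectation in the state $\rho$ is $\tr(\rho\log\omega)-I(A:C|B)_\rho$.

For the third, note that $\id-sL_s=\sum_\mu x_\mu E_\mu/(s+x_\mu)$. With $\gamma(r):=\int_0^\infty(u+r)^{-1}(u+1)^{-1}\di u$, we get
\begin{align}
\int_0^\infty L_s^\dagger(\id-sL_s)\di s=\sum_{\lambda,\mu}\gamma(x_\lambda/x_\mu)\,E_\lambda^\dagger E_\mu=\gamma(1)\,\id=\id \ .
\end{align}
To see the second equality, observe that two spectral projectors of $\omega$ meet in the middle of $E_\lambda^\dagger E_\mu$, so that only terms with $\lambda_1=\mu_1$ remain. For these terms $x_\lambda/x_\mu$ does not depend on $\lambda_1$, and the sum over $\lambda_1$ replaces the middle projector by $\id$. The other three operators are removed one after another in the same way.

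Altogether, $\tr(\sigma\omega)\geq\tr(\rho\log\omega)-I(A:C|B)_\rho+1$, as required. \qed

\section{Discussion}

The choice of $K_s$ has a simple explanation. It maximizes
\begin{align}
K\mapsto2\,\mathrm{Re}\,\tr(\rho_{BC}K)-s\,\tr(K^\dagger\rho_{BC}K)-\tr(K\rho_BK^\dagger) \ ,
\end{align}
and the maximal values $h(s)$ encode $H(BC)_\rho-H(B)_\rho$. Inequality~\eqref{eq_square} uses this maximizer as a trial operator for a larger problem that includes $A$. On operators that do not act on $A$, the two problems differ only in their last terms, and these terms integrate to expectation values in the outputs of $\cR$. The fidelity enters through~\eqref{eq_choice}, where $\sqrt{\rho}\,W\sqrt{\rho}$ is an optimizer in Alberti's formula $F(\rho,\sigma)^2=\inf_{\omega>0}\tr(\rho\,\omega^{-1})\,\tr(\sigma\omega)$~\cite{Alb83}. The proof does not rely on that formula. Nor does Section~\ref{sec_finite} use strong subadditivity or any operator convexity.

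To compare~\eqref{eq_map} with earlier recovery maps, let $\beta_0(t):=\frac{\pi}{2}(\cosh(\pi t)+1)^{-1}$. For $x,y>0$ one has $\int_0^\infty(s+x)^{-1}(s+y)^{-1}\di s=\int_{\mathbb{R}}\beta_0(t)\,x^{-\frac{1+\ci t}{2}}y^{-\frac{1-\ci t}{2}}\di t$ (see~\cite{SBT17,Lem18}). Applying this to each term of~\eqref{eq_map} gives
\begin{align}
\cR(X_B)=\int_{\mathbb{R}}\beta_0(t)\,\rho_{BC}^{\frac{1+\ci t}{2}}\Bigl(\rho_B^{-\frac{1+\ci t}{2}}X_B\,\rho_B^{-\frac{1-\ci t}{2}}\otimes\id_C\Bigr)\rho_{BC}^{\frac{1-\ci t}{2}}\di t \ ,
\end{align}
which is the averaged rotated Petz map of~\cite{JRSWW18}.

The analytic methods yield statements beyond Theorem~\ref{thm_main} that we have not reproved. They treat the loss of relative entropy under arbitrary channels, and the bound in~\cite{JRSWW18} holds with the average over $t$ outside the logarithm. The map in~\cite{JRSWW18} is also explicit in infinite dimensions, whereas ours, like the one in~\cite{SFR16}, is obtained as a limit.

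\appendix
\section*{Appendix}
\section{A compactness criterion for channels} \label{app_compact}

We first recall the gentle measurement inequality~\cite{Win99}. For a density operator $\omega$ and a projector $\Pi$, write $\omega-\Pi\omega\Pi=\Pi^\perp\omega+\Pi\omega\Pi^\perp$ and apply the Cauchy--Schwarz inequality to both terms. This gives
\begin{align} \label{eq_gentle}
\norm{\omega-\Pi\omega\Pi}_1\leq2\sqrt{\tr(\Pi^\perp\omega)} \ .
\end{align}

\begin{lemma}[Shirokov and Holevo~\cite{SH08}]
Let $\cT^n$ be channels between two fixed separable Hilbert spaces, and let $\tau$ be a density operator with trivial kernel such that $\cT^n(\tau)$ converges in trace norm. Then there is a channel $\cT$ such that, along a subsequence, $\norm{\cT^n(X)-\cT(X)}_1\to0$ for every trace-class operator $X$.
\end{lemma}

\begin{proof}
Let $\ket{v}$ be a unit vector that is a finite linear combination of eigenvectors of $\tau$. Then $\proj{v}\leq c\,\tau$ for some $c$, so the states $\omega_n:=\cT^n(\proj{v})$ satisfy $\omega_n\leq c\,\cT^n(\tau)$. Since $\cT^n(\tau)$ converges, for each $\varepsilon>0$ there is a finite-rank projector $\Pi$ with $\tr(\Pi^\perp\cT^n(\tau))\leq\varepsilon$ for all $n$. By~\eqref{eq_gentle}, all $\omega_n$ lie within distance $2\sqrt{c\varepsilon}$ of a bounded subset of a finite-dimensional space. Hence $\{\omega_n\}$ is totally bounded, and so relatively compact.

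By polarization, countably many such operators $\proj{v}$ span a dense subspace of the trace class. A diagonal argument gives a subsequence along which $\cT^n$ converges on this subspace. Because channels are uniformly bounded in norm, it converges on all trace-class operators. Linearity, complete positivity, and preservation of the trace pass to the limit.
\end{proof}

\end{document}
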